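# Regularized Saddle-Free Newton Without Eigenvector Steps: Optimal Complexity and a Sharp Threshold for Saddle Avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Saddle-Free Newton (R-SFN) preconditions the gradient with a smoothed absolute value of the Hessian. Its known $\mathcal O(\epsilon^{-3/2})$ non-convex complexity relies on extra steps along an approximate leftmost eigenvector. We show that these steps are unnecessary. If the objective is bounded below and has a Lipschitz Hessian, the bare iteration produces only $\mathcal O(\epsilon^{-3/2})$ iterates with gradient norm above $\epsilon$. This order is optimal, and it survives a fixed relative error in every update. For each step-size below one and a sufficiently large regularization constant, the bare iteration also avoids strict saddle points from almost every initial point. The threshold is sharp: at step-size one, whatever the regularization constants, an open set can be attracted to a non-degenerate saddle. Finally, small isotropic noise gives approximate second-order stationarity in $\mathcal O(\epsilon^{-3/2}\log^2 n)$ iterations in dimension $n$.

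# 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is possibly non-convex and has an $L$-Lipschitz Hessian. With $g_k=\nabla f(x_k)$ and $H_k=\nabla^2 f(x_k)$, the R-SFN update of [Simpson and Becker, 2023] is

$$x_{k+1}=x_k-\eta\left(H_k^2+\lambda_k^2I\right)^{-1/2}(g_k+\zeta_k),\qquad \lambda_k^2=M\|g_k\|+\delta. \tag{2}$$

Here $\eta\in(0,1]$, $M\ge L$ and $\delta\ge0$ are constants, and $\zeta_k$ is noise or computational error.

The main theorem of that work asserts convergence to second-order stationary points when noise is added at every step, and gives no non-convex rate. The later version [Simpson and Becker, 2026] proves an $\mathcal O(\epsilon^{-3/2})$ bound after replacing the noise by steps along an approximate leftmost eigenvector of $H_k$. It leaves open whether a stable manifold argument applies to the unperturbed method.

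We analyze eq. (2) with no added steps. Section 3 settles the question of unperturbed saddle avoidance. For $\delta>0$, avoidance holds whenever $\eta<1$ and $M\ge5L/(1-\eta)$, and at $\eta=1$ it can fail for every $M$. Section 4 proves the optimal first-order complexity without any perturbation. Together these give a noise-free version of the original main theorem with an optimal gradient rate (Theorem 4). Section 4.1 obtains a second-order complexity bound from isotropic noise alone, and Section 5 covers quadrature and Krylov errors. No result assumes a Lipschitz gradient or a third derivative.

## 1.1 A Motivating Example

Suppose that $f$ locally equals $\frac12(\alpha y^2-\beta z^2)$ with $\alpha,\beta\gg\lambda$, and let $(p,q)$ be the gradient. An unperturbed unit step acts approximately as

$$(p,q)\mapsto(0,2q),$$

and lowers $f$ by about $p^2/(2\alpha)+3q^2/(2\beta)$. The usual analysis of gradient-regularized Newton methods needs each step either to shrink the gradient or to lower $f$ by a multiple of $\|g\|^{3/2}$. Here both can fail. Eigenvector steps serve to exclude this situation.

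There is nevertheless a quantity that improves. The indefinite form $p^2-q^2$ becomes $-4q^2$, so it falls by $p^2+3q^2\ge\|g\|^2$. Our complexity analysis is built on its general version,

$$Q=\left\langle g,\;H(H^2+\lambda^2I)^{-1/2}g\right\rangle .$$

## 1.2 Related Work

Cubic Newton [Nesterov and Polyak, 2006] reaches approximate second-order stationarity in $\mathcal O(\epsilon^{-3/2})$ iterations by solving a non-convex subproblem at each step. In high dimension no algorithm has a better order on this function class, even for the gradient alone [Carmon et al., 2020]. For convex objectives, [Mishchenko, 2023] and [Doikov and Nesterov, 2023] replace the subproblem by an explicit shift proportional to $\sqrt{\|g\|}$. The non-convex regularized Newton methods of [Gratton et al., 2023], [Zhou et al., 2025] and [He and Zhang, 2026] all detect negative curvature and respond with a separate kind of step. The last of these also obtains a faster rate under a Lipschitz third derivative.

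The absolute value of the Hessian was popularized by [Dauphin et al., 2014] and analyzed by [Paternain et al., 2019] and [Truong et al., 2023]. The doubling seen in Section 1.1 is central to the local analysis of Paternain et al. A saddle-free scheme on Wasserstein space, with perturbation episodes triggered by a gradient test, is studied by [Lascu and Suzuki, 2026]; the exponent $3/2$ appears there as well.

The closest result is Theorem 1 of [Simpson and Becker, 2026]. Whenever the Hessian has a negative eigenvalue, it requires a direction whose Rayleigh quotient is within a fixed factor of the smallest one. Its proof uses this even to bound the gradient, because it controls unperturbed steps only where $H_k\succeq-\mathcal O(\lambda_k)I$. To our knowledge, Theorem 3 below is the first optimal non-convex bound for a Newton method given by one explicit formula, with no subproblem, line-search or curvature test.

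Our avoidance proof follows the outline of [Lee et al., 2016] and [Panageas and Piliouras, 2017]. Injectivity is replaced by the property that null sets have null preimages, as in [Muşat and Boumal, 2026]. The new work is to decide when R-SFN has that property. The coupling of two noisy runs in Section 4.1 is an idea of [Jin et al., 2017]. Table 1 summarizes the comparison.

| Method | Extra mechanism | Guarantee | Iterations |
|---|---|---|---|
| Cubic Newton | cubic subproblem | second-order | $\mathcal O(\epsilon^{-3/2})$ |
| Gratton et al. | eigenvector steps | first-order | $\mathcal O(\epsilon^{-3/2}\log\epsilon^{-1})$ |
| Zhou et al. | negative curvature steps | first-order | $\mathcal O(\epsilon^{-3/2})$ |
| R-SFN, 2023 | noise | second-order limit | no rate |
| R-SFN, 2026 | eigenvector steps | second-order | $\mathcal O(\epsilon^{-3/2})$ |
| Theorems 3 and 4 | none | first-order; a.s. avoidance if $\eta<1$ | $\mathcal O(\epsilon^{-3/2})$ |
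| Theorem 5 | isotropic noise | second-order | $\mathcal O(\epsilon^{-3/2}\log^2n)$ |

Table 1: Non-convex guarantees under a Lipschitz Hessian.

# 2 Preliminaries

Norms are Euclidean or spectral. At a point $x$ with gradient $g$ and Hessian $H$, write

$$G=\|g\|,\quad \lambda=\sqrt{MG+\delta},\quad A=(H^2+\lambda^2I)^{1/2},\quad S=HA^{-1},\quad Q=\langle g,Sg\rangle .$$

Subscripts and primes indicate the point of evaluation. The matrices $H,A,S$ are symmetric and commute, and

$$A\succeq\lambda I,\qquad A\succeq H,\qquad S^2+\lambda^2A^{-2}=I.$$

In particular $\|S\|\le1$ and $|Q|\le G^2$. If $\lambda=0$, then $x$ is critical; we set $Q=0$ and let the iteration stay at $x$. The letters $c$ and $C$ denote positive constants that depend only on $\eta$ and may change from line to line.

**Assumption 1: Objective**

The function $f$ is $C^2$, its Hessian is $L$-Lipschitz with $0<L\le M$, and $f_*=\inf f>-\infty$.

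This is assumed throughout, and we put $\Delta=f(x_0)-f_*$. Replacing $(f,L,M,\delta,\zeta_k)$ by $(f/M,L/M,1,\delta/M^2,\zeta_k/M)$ leaves the iterates unchanged. **All proofs therefore take $M=1$.** Taylor's theorem then gives

$$\|g(x+d)-g-Hd\|\le\tfrac12\|d\|^2,\qquad f(x+d)\le f(x)+\langle g,d\rangle+\tfrac12\langle Hd,d\rangle+\tfrac16\|d\|^3. \tag{3}$$

**Definition 1: Second-Order Stationary Point**

A point is an $\epsilon$-SOSP if $G\le\epsilon$ and $H\succeq-\sqrt{M\epsilon}\,I$. It is second-order stationary if this holds with $\epsilon=0$.

**Definition 2: Strict Saddle Point**

A strict saddle is a critical point at which $H$ has a negative eigenvalue. It is non-degenerate if $H$ is invertible.

We need perturbation bounds that involve neither $n$ nor $\|H\|$.

**Lemma 1: Matrix Perturbation**

Form $A,S$ and $A',S'$ from any symmetric $H,H'$ and any $\lambda,\lambda'>0$. With $\omega=\|H-H'\|+|\lambda-\lambda'|$,

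$$\|S-S'\|\le\frac{2\omega}{\lambda+\lambda'},\qquad \|AA'^{-1}-I\|\le\frac{2\omega}{\min(\lambda,\lambda')}.$$

This follows from the polar factor bound of [Li, 1995] applied to $H+i\lambda I$. Appendix A gives a complete proof.

# 3 Saddle Avoidance

In this section $\zeta_k=0$. Equation (2) then iterates the map $\Phi(x)=x-\eta A^{-1}g$, which fixes every critical point.

**Assumption 2: Damping**

The parameters satisfy $\eta<1$ and $M\ge5L/(1-\eta)$.

The map $\Phi$ need not be differentiable, but it cannot collapse a set of positive measure.

**Lemma 2: No Collapse**

Under Assumption 2, the preimage under $\Phi$ of a Lebesgue null set is null.

**Proof**

Fix $x$ with $g\ne0$. Let $x'=x+d$, $w=Ad$, $\hat g=g/G$ and $\tilde A=(H^2+\lambda'^2I)^{1/2}$. As $d\to0$,

$$g'=g+Hd+o(\|d\|),\qquad \tilde A^{-1}=A^{-1}-\tfrac12\langle\hat g,Hd\rangle A^{-3}+o(\|d\|).$$

Since $Hd=Sw$ and $A^{-2}=\lambda^{-2}(I-S^2)$, we obtain

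$$A\big(\Phi(x')-\Phi(x)\big)=(I-\eta S)(I+ab^T)w-\eta A(A'^{-1}-\tilde A^{-1})g'+o(\|d\|), \tag{4}$$

where

$$a=\frac{\eta G}{2\lambda^2}(I-\eta S)^{-1}(I-S^2)\hat g,\qquad b=S\hat g .$$

For $s\in[-1,1]$,

$$0\le\frac{1-s^2}{1-\eta s}\le2,\qquad \frac{s(1-s^2)}{1-\eta s}\ge-\frac{2}{3\sqrt3}>-\frac25 .$$

Because $G\le\lambda^2$, it follows that $\|a\|,\|b\|\le1$ and $1+b^Ta\ge4/5$. The Sherman–Morrison formula gives $\|(I+ab^T)^{-1}\|\le9/4$. The first term on the right of eq. (4) thus has norm at least $\frac49(1-\eta)\|w\|$.

By Lemma 1 and $\|d\|\le\|w\|/\lambda$, the second term has norm at most

$$\|A\tilde A^{-1}\|\,\|\tilde AA'^{-1}-I\|\,G'\le(1+o(1))\frac{2L\|d\|G}{\lambda}\le\left(\tfrac25(1-\eta)+o(1)\right)\|w\|.$$

Since $\frac49>\frac25$, every non-critical point belongs to one of the sets

$$X_j=\{x:\ \|\Phi(x')-\Phi(x)\|\ge\|x'-x\|/j\ \text{ whenever }\|x'-x\|<1/j\},\qquad j\in\mathbb N .$$

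Split each $X_j$ into countably many pieces of diameter less than $1/j$. On each piece $\Phi$ has a Lipschitz inverse, which maps null sets to null sets. On the critical set $\Phi$ is the identity. ▲

**Theorem 1: Saddle Avoidance Without Noise**

Let Assumption 2 hold. If $\delta>0$, the initial points whose iterates converge to a strict saddle form a null set. If $\delta=0$, the same holds for non-degenerate strict saddles.

**Proof**

Let $x_s$ be a saddle of the stated kind. Near $x_s$ the matrix $H^2+\lambda^2I$ is Lipschitz in $x$ and uniformly positive definite, so $A^{-1}$ is Lipschitz. Write $A^{-1}g-A'^{-1}g'=A^{-1}(g-g')+(A^{-1}-A'^{-1})g'$ and use $g(x_s)=0$. This gives

$$\Phi(x)-\Phi(x')=J(x-x')+o(\|x-x'\|)\quad\text{as }x,x'\to x_s,\qquad J=I-\eta S(x_s).$$

Let $P\neq0$ be the orthogonal projector onto the negative eigenspace of $H(x_s)$. The eigenvalues of $J$ lie in $[0,1]$ on $\ker P$. On the range of $P$ they are at least $1+4\kappa$ for some $\kappa>0$. Choose an open ball around $x_s$ on which the remainder is at most $\kappa\|x-x'\|$.

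Suppose $x,x'$ lie in this ball and $d=x-x'$ satisfies $\|Pd\|\ge\|(I-P)d\|$. Then $d_+=\Phi(x)-\Phi(x')$ satisfies

$$\|Pd_+\|\ge(1+2\kappa)\|Pd\|\ge\|(I-P)d_+\| .$$

If $d\ne0$, iterating shows that the two orbits cannot both remain in the ball. The set $W$ of points whose orbits remain there is therefore a Lipschitz graph over a subset of $\ker P$, and is null.

By Lindelöf's lemma, countably many such balls cover the saddles in question. Let $W_j$ be the corresponding null sets. An orbit converging to one of these saddles starts in $\bigcup_{j,k}\Phi^{-k}(W_j)$, which is null by Lemma 2. ▲

The restriction $\eta<1$ cannot be removed.

**Theorem 2: Failure at the Unit Step**

Let $\eta=1$, and fix any $0<L\le M$ and $\delta\ge0$. There is an $f\in C^\infty(\mathbb R^2)$ satisfying Assumption 1, with bounded Hessian, for which a non-degenerate strict saddle attracts a non-empty open set of initial points.

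**Proof**

We first build a function for which a whole axis is attracted to a saddle. We then modify it so that $\Phi$ maps an open set into that axis.

*The base function.* For large $R$, put $z_s=3\pi R/2$ and

$$\bar f(y,z)=\frac{(z-z_s)^2}{2R}+\ell R^3\sin\frac zR\left(1-\cos\frac yR\right).$$

Fix $\ell>0$, independent of $R$, so that $\|\nabla^3\bar f\|\le L/2$. On the axis $y=0$,

$$g=(0,b),\qquad H=\operatorname{diag}(\alpha,1/R),\qquad b=\frac{z-z_s}{R},\qquad \alpha=\ell R\sin\frac zR .$$

Hence $(0,z_s)$ is a non-degenerate strict saddle. The map $\Phi$ preserves the axis and multiplies $z-z_s$ by $1-(1+R^2\lambda^2)^{-1/2}$. Every orbit on the axis therefore converges monotonically to the saddle.

*A point of first-order collapse.* Let $z\in[\pi R/4,\pi R/2]$, where $\alpha>1/R$ for large $R$. Put

$$\phi(t)=(t^2+\lambda^2)^{-1/2},\qquad D=\frac{\phi(\alpha)-\phi(1/R)}{\alpha-1/R}<0 .$$

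At such a point, the $(1,2)$ entry of the derivative of $H\mapsto\phi(H)$ in a direction $E$ is $DE_{12}$. This is the Daleckii–Krein formula [Higham, 2008].

Moving off the axis by $y$ changes the first gradient entry by $\alpha y$ and the off-diagonal Hessian entry by $\ell\cos(z/R)y$. All other changes, including that of $\lambda$, are $\mathcal O(y^2)$. The first coordinate of $\Phi$ thus satisfies

$$\partial_y\Phi_1(0,z)=1-\alpha\phi(\alpha)-\ell\cos(z/R)\,bD .$$

This is positive at $z=\pi R/2$. At $z=\pi R/4$, both $b=-5\pi/4$ and $\lambda$ are independent of $R$, and the expression equals $b/(\lambda R)+\mathcal O(R^{-2})$. Fix $R$ so large that this is negative. Then $\partial_y\Phi_1$ vanishes at an intermediate point $x_\circ=(0,z_\circ)$. Since $\Phi_1=0$ on the axis,

$$\Phi_1(x)=\mathcal O(\|x-x_\circ\|^2). \tag{5}$$

*Exact collapse.* For the objective $\bar f+u$, the condition $\Phi_1\equiv0$ is a second-order partial differential equation for $u$. It is analytic near $x_\circ$ and the zero jet, because $b\ne0$.

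Use the coordinates $t=y+z-z_\circ$ and $s=y-z+z_\circ$. The derivative $u_{tt}$ enters all four Hessian entries with coefficient one. So the derivative of $\Phi_1$ with respect to $u_{tt}$, at $x_\circ$ and $u=0$, is $-bD\neq0$. By the analytic implicit function theorem and eq. (5), the equation is locally

$$u_{tt}=\Psi(t,s,u_t,u_s,u_{ts},u_{ss}),\qquad \Psi(t,s,0,0,0,0)=\mathcal O(t^2+s^2),$$

with $\Psi$ analytic. The Cauchy–Kovalevskaya theorem gives an analytic solution near $x_\circ$ with $u=u_t=0$ on $t=0$.

The initial data make all derivatives containing at most one $t$ vanish at $x_\circ$. Since $u_{tt}(0,s)=\mathcal O(s^2)$, both $u_{tt}$ and $u_{tts}$ vanish there too. Differentiating the equation in $t$ then gives $u_{ttt}(x_\circ)=0$. Thus $u=\mathcal O(\|x-x_\circ\|^4)$.

*Gluing.* Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. Set

$$f(x)=\bar f(x)+\chi\big((x-x_\circ)/\rho\big)u(x).$$

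The added term has third derivative $\mathcal O(\rho)$, so $f$ has the required regularity for small $\rho$. The point $\Phi(x_\circ)=(0,z_1)$ is the same for $f$ and $\bar f$, and $z_\circ<z_1<z_s$. Take $\rho<z_1-z_\circ$. Then $\Phi$ maps a neighborhood of $x_\circ$ into the half-axis $\{y=0,\ z>z_\circ+\rho\}$. Near this half-axis $f=\bar f$, so these orbits converge to $(0,z_s)$. ▲

# 4 Convergence

We now allow any $\eta\in(0,1]$ and $M\ge L$. The first part of the next lemma is a form of the descent estimate of [Simpson and Becker, 2023]. The last two parts make Section 1.1 rigorous.

**Lemma 3: One Step**

Let $M=1$, $\lambda>0$ and $\|\zeta\|\le\lambda^2$. Let $x_+=x+r$ be the next iterate, and put $\nu=\lambda\|r\|+\|\zeta\|$. Then:

1. $f(x_+)-f(x)\le-\frac1{12}\lambda\|r\|^2+3\|\zeta\|^2/\lambda$.
2. $G_+\le2G+\nu$.
3. If $\nu\le\eta^2G/50$, then $Q_+\le Q-\frac\eta2G^2$.
4. At any point with $Q<0$, we have $|Q|^{3/4}\le\frac65(f(x)-f_*)$.

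**Proof**

*Part 1.* We have $\|r\|\le(G+\|\zeta\|)/\lambda\le2\lambda$. Substituting $g=-Ar/\eta-\zeta$ into eq. (3) gives

$$f(x_+)-f(x)\le-\tfrac12\langle Ar,r\rangle+\tfrac13\lambda\|r\|^2+\|\zeta\|\|r\|\le-\tfrac16\lambda\|r\|^2+\|\zeta\|\|r\| .$$

Young's inequality finishes the estimate.

*Part 2.* By eq. (3),

$$g_+=(I-\eta S)g+\xi,\qquad \|\xi\|\le\|\zeta\|+\tfrac12\|r\|^2\le\nu . \tag{6}$$

*Part 3.* We may assume $G>0$. Put $\tau=\nu/G$. From $A^{-1}g=-r/\eta-A^{-1}\zeta$ and eq. (6),

$$G_+\le3G,\qquad \lambda\|A^{-1}g\|\le\tau G/\eta,\qquad \lambda\|A^{-1}g_+\|\le3\tau G/\eta .$$

We pass from $Q$ to $Q_+$ by updating first the gradient, then $\lambda$, then the Hessian.

For the gradient, note that $S(I-\eta S)^2\preceq S-\eta S^2$ and $\|Sg\|^2=G^2-\lambda^2\|A^{-1}g\|^2$. Equation (6) therefore gives

$$\langle g_+,Sg_+\rangle\le Q-\eta G^2+(\tau^2/\eta+5\tau)G^2 .$$

This suffices if $g_+=0$. Otherwise let $\tilde S=H(H^2+\lambda_+^2I)^{-1/2}$. For an eigenvalue $\mu$ of $H$, put $a=(\mu^2+\lambda^2)^{1/2}$ and $\tilde a=(\mu^2+\lambda_+^2)^{1/2}$. Then

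$$\left|\frac\mu{\tilde a}-\frac\mu a\right|\le\frac{|\tilde a-a|}{a}\le\frac{|G_+-G|}{a^2}\le\frac{2\lambda^2}{a^2}.$$

Consequently

$$\langle g_+,(\tilde S-S)g_+\rangle\le2\lambda^2\|A^{-1}g_+\|^2\le18\tau^2G^2/\eta^2 .$$

Finally, Lemma 1 gives $\|S_+-\tilde S\|\le\|r\|/\lambda_+$. Since $\lambda_+\ge\sqrt{G_+}$ and $\|r\|\le\tau\sqrt G$,

$$\langle g_+,(S_+-\tilde S)g_+\rangle\le G_+^{3/2}\tau\sqrt G\le6\tau G^2 .$$

Adding the three estimates yields $Q_+\le Q-(\eta-11\tau-19\tau^2/\eta^2)G^2$. For $\tau\le\eta^2/50$ the bracket is at least $\eta/2$.

*Part 4.* Let $q$ be the projection of $g$ onto the negative eigenspace of $H$, so that $0<-Q\le\|q\|^2$. Equation (3) with $d=-q/\sqrt{\|q\|}$ gives $f_*\le f(x)-\frac56\|q\|^{3/2}$. ▲

The quantities $f$ and $Q$ scale differently. To combine them, we pass $Q$ through an increasing function.

**Lemma 4: Summation**

Let $M=1$, and suppose that $\lambda_k>0$ and $\|\zeta_k\|\le\lambda_k^2$ for $k<K$. Put $E_K=\Delta+\sum_{k<K}\|\zeta_k\|^2/\lambda_k$. Then

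$$\sum_{k<K}\frac{G_k^2}{\lambda_k}\le C\left(E_K+G_0^{3/2}\right), \tag{7}$$

and for every positive $\epsilon\ge\delta$,

$$\sum_{k<K}\min\left(1,\frac{G_k^2}{\epsilon^2}\right)\le C\left(\frac{E_K}{\epsilon^{3/2}}+\log\Big(2+\frac{G_0}{\epsilon}\Big)\right). \tag{8}$$

**Proof**

Take $h(t)=(t+\delta)^{-1/2}$ for eq. (7), and $h(t)=\epsilon^{3/2}/\max(t,\epsilon)^2$ for eq. (8). In both cases $h$ is non-increasing, $h(2t)\ge h(t)/4$, and $h(t)\le\sqrt2\,(t+\delta)^{-1/2}$. Define the odd increasing function

$$\psi(v)=\int_0^vh\big(\sqrt{|t|}\big)\,dt .$$

Since $s/\sqrt{s+\delta}$ is increasing, for $t>0$ we have

$$\psi(t^2)=\int_0^t2s\,h(s)\,ds\le\frac{3t^2}{\sqrt{t+\delta}}. \tag{9}$$

We claim that every step satisfies

$$\frac\eta8G_k^2h(G_k)\le\psi(Q_k)-\psi(Q_{k+1})+C\frac{\nu_k^2}{\lambda_k}. \tag{10}$$

If $\nu_k\le\eta^2G_k/50$, part 3 of Lemma 3 applies. On the interval $[Q_k-\frac\eta2G_k^2,\,Q_k]$ the integrand defining $\psi$ is at least $h(2G_k)\ge h(G_k)/4$, and eq. (10) follows.

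Otherwise, part 2 shows that $m=\max(G_k,G_{k+1})\le C\nu_k$. By eq. (9) and the bound on $h$, each of $|\psi(Q_k)|$, $|\psi(Q_{k+1})|$ and $G_k^2h(G_k)$ is at most $3m^2/\sqrt{m+\delta}\le C\nu_k^2/\lambda_k$. So eq. (10) holds in this case too.

Summing part 1 gives $\sum_{k<K}\nu_k^2/\lambda_k\le CE_K$ and $f(x_K)-f_*\le3E_K$. Part 4 and eq. (9) then give $-\psi(Q_K)\le CE_K$. Summing eq. (10), we find

$$\sum_{k<K}G_k^2h(G_k)\le C\big(E_K+\psi(G_0^2)\big).$$

For the first choice of $h$, we have $\psi(G_0^2)\le3G_0^{3/2}$. For the second, $G_k^2h(G_k)=\epsilon^{3/2}\min(1,G_k^2/\epsilon^2)$ and $\psi(G_0^2)\le\epsilon^{3/2}\big(1+2\log\max(1,G_0/\epsilon)\big)$. ▲

For general $M$, define

$$N_\epsilon=\frac{\sqrt M\,\Delta}{\epsilon^{3/2}}+\log\Big(2+\frac{\|g_0\|}{\epsilon}\Big).$$

**Theorem 3: Optimal Global Complexity**

Run eq. (2) from any initial point.

1. If $\zeta_k=0$, then for every positive $\epsilon\ge\delta/M$,
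$$\#\{k\ge0:\ \|g_k\|>\epsilon\}\le CN_\epsilon .$$
2. There is a $c>0$ such that, if $\|\zeta_k\|\le c\|g_k\|$ for all $k$, then
$$\sum_{k:\,g_k\ne0}\frac{\|g_k\|^2}{\sqrt{M\|g_k\|+\delta}}\le C\left(\Delta+\frac{\|g_0\|^{3/2}}{\sqrt M}\right).$$
In particular $g_k\to0$. If also $\delta=0$, then $\sum_k\|g_k\|^{3/2}\le C(\sqrt M\Delta+\|g_0\|^{3/2})$ and $\min_{k\le K}\|g_k\|=o(K^{-2/3})$.

**Proof**

If some $\lambda_k$ vanishes, all later gradients are zero, and only the earlier steps matter. Part 1 is eq. (8) with $E_K=\Delta$. In part 2 we have $E_K\le\Delta+c^2\sum_{k<K}G_k^2/\lambda_k$, and for small $c$ this sum is absorbed into the left side of eq. (7). The last claim holds because $\sum_{K/2\le k\le K}G_k^{3/2}\to0$. ▲

When $M$ is a fixed multiple of $L$, the leading term of $N_\epsilon$ matches the $\Omega(\sqrt L\,\Delta\,\epsilon^{-3/2})$ lower bound of [Carmon et al., 2020]. With $\delta=0$, a single run achieves this for every $\epsilon$.

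**Theorem 4: Second-Order Convergence Without Perturbation**

Let Assumption 2 hold, with $\zeta_k=0$ and $\delta>0$.

1. From every initial point, $g_k\to0$, and for each $\epsilon\ge\delta/M$ at most $CN_\epsilon$ iterates have $\|g_k\|>\epsilon$.
2. From almost every initial point, the limit of $x_k$, if it exists, is second-order stationary.
3. The limit exists if $f$ has bounded sub-level sets and isolated critical points.

If all strict saddles are non-degenerate, the same holds with $\delta=0$ and all $\epsilon>0$.

**Proof**

The first two parts follow from Theorems 3 and 1. For the third, Lemma 3 shows that $f(x_k)$ is non-increasing, so the iterates are bounded. Also $\|x_{k+1}-x_k\|\le\sqrt{G_k}\to0$, so their set of limit points is connected. It consists of critical points, and is therefore a single point. ▲

## 4.1 Second-Order Convergence Rate

Theorem 4 does not bound the time spent near saddles. Noise that is independent of the objective supplies such a bound, for every $\eta\in(0,1]$ and $M\ge L$.

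**Theorem 5: Second-Order Complexity**

There are $c,C>0$ with the following property. Let $\epsilon>0$, $p\in(0,1)$ and $0<\theta\le c/\log(2n)$, and put $\Lambda=\log(2n/\theta)$. Run eq. (2) with $\delta=M\epsilon$ and with $\zeta_k$ independent and uniform on the ball of radius $\theta\epsilon$ centered at the origin. If

$$K\ge C\left(\Lambda^2N_\epsilon+\Lambda\log\frac1p\right),$$

then with probability at least $1-p$, at least half of $x_0,\dots,x_{K-1}$ are $\epsilon$-SOSPs.

After normalizing $M=1$, replace $f(x)$ by $\epsilon^{-3/2}f(\sqrt\epsilon\,x)$. This rescales the iterates and preserves $L$ and $N_\epsilon$, so we may also take $\epsilon=\delta=1$. Call a window of consecutive iterates *quiet* if its gradient norms sum to at most the constant $c_1$ of the next lemma, which is proved in Appendix B.

**Lemma 5: Escape**

In this normalization there are constants $c_1\in(0,\frac14]$ and $C_1$, depending only on $\eta$, for which the following holds. Let $T=\lceil C_1\Lambda\rceil$ and suppose $\theta T\le c_1$. If $H_0$ has an eigenvalue below $-1$, then $x_0,\dots,x_{T-1}$ is quiet with probability at most $1/16$.

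**Proof of Theorem 5**

We have $\theta\Lambda=\theta\log(2n)+\theta\log(1/\theta)$. Choosing $c$ small therefore makes $\theta T$ smaller than any prescribed constant.

Let $m=\lceil K/T\rceil$. Fix $a\in\{0,\dots,T-1\}$, and consider the $m$ disjoint windows of length $T$ that start at $a+jT$ for $0\le j<m$. By Cauchy–Schwarz, a window that is not quiet contributes at least $c_1^2/T$ to $\sum_k\min(1,G_k^2)$. Also $E_{(m+1)T}\le\Delta+2mT\theta^2$. By eq. (8), the number of such windows is at most

$$C\left(TN_\epsilon+mT^2\theta^2\right)\le m/8,$$

provided the constants in the theorem are chosen suitably.

Call a window *bad* if it is quiet and its first iterate is not an $\epsilon$-SOSP. That iterate then has a Hessian eigenvalue below $-1$. By Lemma 5, each window is bad with probability at most $1/16$, conditionally on the history up to its first iterate. By the Azuma–Hoeffding inequality, more than $m/8$ windows are bad with probability at most $e^{-m/128}$.

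Take a union bound over $a$. The lower bound on $K$ and $N_\epsilon\ge\log 2$ ensure that $Te^{-m/128}\le p$. Outside an event of this probability, at most $mT/4\le K/2$ of the first $mT$ iterates fail to be $\epsilon$-SOSPs. ▲

# 5 Efficient Computation

The implementation in [Simpson and Becker, 2023] approximates $A^{-1}g$ by $\sum_iw_iy_i$. Here $t_i$ and $w_i>0$ are quadrature nodes and weights, and a shifted Krylov solver returns $y_i$ with $(A^2+t_i^2I)y_i=g+e_i$. That paper asks for an analysis covering both sources of error.

The computed step is exactly eq. (2) with $\zeta=A\sum_iw_iy_i-g$. Diagonalizing $A$ gives

$$\|\zeta\|\le\|g\|\max_{a\in\operatorname{spec}A}\left|1-\sum_i\frac{w_ia}{a^2+t_i^2}\right|+\sum_i\frac{w_i\|e_i\|}{\sqrt{\lambda^2+t_i^2}} .$$

If the right side is at most $c\|g\|$, part 2 of Theorem 3 applies. A fixed relative tolerance, independent of $\epsilon$, $n$ and $f$, therefore preserves the $\mathcal O(\epsilon^{-3/2})$ gradient complexity for $\delta\le M\epsilon$.

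# 6 Discussion

R-SFN attains the optimal first-order complexity with no special treatment of negative curvature, because a step that does little for $f$ must lower $Q$. For saddle avoidance, damping can replace noise and eigenvector steps, while the unperturbed unit step can fail.

The results have several limits. They require an upper bound on $L$, and they count iterations rather than Hessian-vector products. A fixed $\eta<1$ gives up super-linear local convergence. Theorem 5 pays a factor $\Lambda^2$ relative to methods that are given an eigenvector. Finally, Theorem 1 leaves open the case of degenerate saddles with $\delta=0$, where $A^{-1}$ is unbounded near the saddle.

# References

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Lower bounds for finding stationary points I". *Mathematical Programming* 184 (2020), pp. 71–120.

[2] Y. N. Dauphin et al. "Identifying and attacking the saddle point problem in high-dimensional non-convex optimization". *NeurIPS* 27 (2014).

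[3] N. Doikov and Y. Nesterov. "Gradient regularization of Newton method with Bregman distances". *Mathematical Programming* (2023).

[4] S. Gratton, S. Jerad, and Ph. L. Toint. "Yet another fast variant of Newton's method for nonconvex optimization". arXiv:2302.10065 (2023).

[5] C. He and S. Zhang. "Proximal Point Newton Methods for Nonconvex Optimization". arXiv:2610.36256 (2026).

[6] N. J. Higham. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[7] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. "How to Escape Saddle Points Efficiently". arXiv:1703.00887 (2017).

[8] R.-A. Lascu and T. Suzuki. "Wasserstein Saddle-Free Newton: Improved Transport Complexity for Second-Order Stationarity". arXiv:2605.17963 (2026).

[9] J. D. Lee et al. "Gradient descent only converges to minimizers". *COLT* (2016), pp. 1246–1257.

[10] R.-C. Li. "New perturbation bounds for the unitary polar factor". *SIAM Journal on Matrix Analysis and Applications* 16 (1995), pp. 327–332.

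[11] K. Mishchenko. "Regularized Newton Method with Global $\mathcal O(1/k^2)$ Convergence". *SIAM Journal on Optimization* 33 (2023), pp. 1440–1462.

[12] A.-A. Muşat and N. Boumal. "A non-autonomous center-stable set theorem for saddle avoidance in optimization". arXiv:2603.02782 (2026).

[13] Y. Nesterov and B. T. Polyak. "Cubic regularization of Newton method and its global performance". *Mathematical Programming* 108 (2006), pp. 177–205.

[14] I. Panageas and G. Piliouras. "Gradient Descent Only Converges to Minimizers: Non-Isolated Critical Points and Invariant Regions". *ITCS* (2017).

[15] S. Paternain, A. Mokhtari, and A. Ribeiro. "A Newton-based method for nonconvex optimization with fast evasion of saddle points". *SIAM Journal on Optimization* 29 (2019), pp. 343–368.

[16] C. Simpson and S. Becker. "Regularized Saddle-Free Newton: A Globally Convergent and Efficient Non-Convex Newton Method". Manuscript, December 5, 2023.

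[17] C. Simpson and S. Becker. Revised version of [16]. arXiv:2612.15946 (2026).

[18] T. T. Truong et al. "A Fast and Simple Modification of Newton's Method Avoiding Saddle Points". *Journal of Optimization Theory and Applications* (2023).

[19] Y. Zhou, J. Xu, B. Li, C. Bao, C. Ding, and J. Zhu. "A Regularized Newton Method for Nonconvex Optimization with Global and Local Complexity Guarantees". arXiv:2502.04799 (2025).

# Appendices

## Appendix A

**Proof of Lemma 1**

Let $Z=H+i\lambda I$ and $U=ZA^{-1}=S+i\lambda A^{-1}$. Then $U$ is unitary and commutes with $A$. Define $Z',U'$ likewise, and put $X=U-U'$. From $A=Z^*U$ and $A'=U'Z'^*$ we get

$$A'X+XA=(Z-Z')+U'(Z'-Z)^*U .$$

The right side has norm at most $2\omega$. The identity

$$X=\int_0^\infty e^{-tA'}(A'X+XA)e^{-tA}\,dt$$

then gives $\|X\|\le2\omega/(\lambda+\lambda')$. The first bound follows because $S-S'$ is the Hermitian part of $X$. The second follows from

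$$U(AA'^{-1}-I)=(Z-Z')Z'^{-1}U'-X$$

and $\|Z'^{-1}\|\le1/\lambda'$. ▲

## Appendix B

**Proof of Lemma 5**

Here $\lambda\ge1$ everywhere, and the constants $C$ below do not depend on $c_1$ or $C_1$. Let $v$ be a unit eigenvector of $H_0$ with eigenvalue below $-1$. Consider two quiet runs $x_k,x_k'$ from $x_0$ whose noise agrees except that $\zeta_0'-\zeta_0=\beta v\neq0$. We show that $|\beta|$ is exponentially small in $T$.

Put $d_k=x_k-x_k'$, $B_k=I-\eta S_k$, and $w_k=A_kd_k$ for $k\ge1$. Let $w_0$ be the multiple of $v$ satisfying $B_0w_0=A_0d_1=\eta\beta v$. Since $\lambda_0^2\le2$, the eigenvalue of $B_0$ on $v$ lies in $[1+\eta/2,\,2]$. Hence $\eta|\beta|/2\le\|w_0\|\le2\theta$.

*A priori bounds.* A step has length at most the gradient norm plus $\theta$, so $\|d_k\|\le4c_1\le1$ for $k<T$. For $k\geq1$, eq. (3) gives

$$\|w_k\|\le\|H_kd_k\|+\lambda_k\|d_k\|\le G_k+G_k'+\tfrac12\|d_k\|^2+2\|d_k\| .$$

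Thus $\|w_k\|\le Cc_1$ for $0\le k<T$.

*The recursion.* For $1\le k\le T-2$,

$$A_kd_{k+1}=B_kw_k-\eta(g_k-g_k'-H_kd_k)+\eta(A_kA_k'^{-1}-I)(g_k'+\zeta_k).$$

We have $\|d_k\|\le\|w_k\|$, so the middle term has norm at most $\frac12\|w_k\|^2$. Also $|\lambda_k-\lambda_k'|\le\frac12\|g_k-g_k'\|\le\|w_k\|$, so Lemma 1 gives $\|A_kA_k'^{-1}-I\|\le4\|w_k\|$.

Applied to consecutive iterates, Lemma 1 bounds both $\|A_{k+1}A_k^{-1}-I\|$ and $\|S_{k+1}-S_k\|$ by $C(G_k+G_{k+1}+\theta)$. Therefore, for $0\le k\le T-2$,

$$\|w_{k+1}-B_kw_k\|\le\sigma_k\|w_k\|,\qquad \|B_{k+1}-B_k\|\le\sigma_k, \tag{11}$$

where $\sigma_k=C(G_k+G_{k+1}+G_k'+\theta+\|w_k\|)$. For small $c_1$, every $\sigma_k$ is at most $\eta/8$.

*Growth.* Let $\rho_k=\|B_kw_k\|/\|w_k\|$, so that $\rho_0\ge1+\eta/2$. Since $B_k$ is symmetric, Cauchy–Schwarz gives $\|B_k^2w_k\|\ge\rho_k^2\|w_k\|$. If $\rho_k\ge1$, then eq. (11) and $\|B_k\|\le2$ imply

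$$\rho_{k+1}\ge\frac{\rho_k^2-2\sigma_k}{\rho_k+\sigma_k}-\sigma_k\ge\rho_k-4\sigma_k. \tag{12}$$

Suppose that $k\le T-2$ and $\rho_j\ge1+\eta/4$ for all $j\le k$. Then $\|w_{j+1}\|\ge(1+\eta/8)\|w_j\|$ for these $j$. Summing a geometric series gives $\sum_{j\le k}\|w_j\|\le C\|w_k\|\le Cc_1$. Both runs are quiet and $\theta T\le c_1$, so $\sum_{j\le k}\sigma_j\le Cc_1$. For small $c_1$, eq. (12) now yields

$$\rho_{k+1}\ge\rho_0-Cc_1\ge1+\eta/4 .$$

By induction the growth continues up to $w_{T-1}$. Hence $|\beta|\le C(1+\eta/8)^{-T}$.

*Probability.* Condition on $\zeta_1,\zeta_2,\dots$. The values of $\zeta_0$ that give a quiet run meet each line parallel to $v$ in a set of diameter at most $C(1+\eta/8)^{-T}$. Let $V_n$ be the volume of the unit ball in $\mathbb R^n$. An inscribed double cone shows that $V_n\ge2V_{n-1}/n$. By Fubini's theorem, the run is quiet with probability at most

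$$\frac{C(1+\eta/8)^{-T}\,\theta^{n-1}V_{n-1}}{\theta^nV_n}\le\frac{Cn}{\theta}(1+\eta/8)^{-T}.$$

This is at most $1/16$ when $C_1$ is large enough. ▲
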